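# Higher-Order Kernels and the Sign of the Graph Roughness Functional

Claude

*Autonomous unpublished manuscript*

Let $x_1,\ldots,x_n$ be independent samples from a distribution $P$ on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with a smooth and strictly positive density $p$. Given a kernel $K$ and a radius $r=r(n)<1/2$, put $K_r=r^{-d}K(\cdot/r)$ and form the graph Laplacian

$$Au(x_i)=\frac1n\sum_{j=1}^nK_r(x_i-x_j)\big(u(x_i)-u(x_j)\big),\qquad \langle u,v\rangle_n=\frac1n\sum_{i=1}^nu(x_i)v(x_i).$$

Green (2020) bounds the mean of the roughness functional $R_{s,n}(f)=r^{-2s}\langle f,A^sf\rangle_n$ in terms of the order-$s$ Sobolev norm of $f$; see also Green, Balakrishnan and Tibshirani (2021). In that bound, the terms with a repeated index contribute a multiple of

$$\theta_n:=\frac{1}{nr^{2(s-1)+d}},$$

and so the radius must be at least of order $n^{-1/(2(s-1)+d)}$.

Green's notes allow $K$ to take negative values, and their Section 6.2 proposes a kernel whose second moments vanish. This suggests a way to remove the repeated indices altogether: obtain the derivatives from vanishing moments of $K$, and never take a power of $A$.

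Fix an integer $s\ge2$. We call $K$ a *kernel of order $2s$* if it is radial, Lipschitz and supported in $B(0,1)$, and if $a(\xi):=1-\int K(z)e^{-i\xi\cdot z}dz=1-\widehat K(\xi)$ satisfies

$$a(\xi)>0\ \text{ for }\xi\ne0,\qquad a(\xi)=\mu|\xi|^{2s}+O(|\xi|^{2s+2})\ \text{ for some }\mu>0. \tag{1}$$

The iterated twicing kernels $\widehat K=1-(1-\widehat K_0)^s$ are examples, for any radial Lipschitz density $K_0$ supported in $B(0,1/s)$ (compare Stuetzle and Mittal, 1979). From now on $K$ has order $2s$, and

$$L_n=r^{-2s}A,\qquad E_n(u)=\langle u,L_nu\rangle_n .$$

The mean of $E_n(f)$ obeys the Sobolev bound at every radius. But some edge weights are negative, so we ask: **is $E_n$ nonnegative, and what is the spectrum of $L_n$?**

We answer this whenever $nr^d$ and $1/r$ both exceed a fixed power of $\log n$. The parameter $\theta_n$ returns with the opposite sign: the low spectrum of $L_n$ is that of an operator of order $2s$ *minus* $\theta_n$ times a diffusion. This has three consequences.

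- For the uniform density, $L_n$ loses positivity at an explicit constant times Green's radius $n^{-1/(2(s-1)+d)}$.
- For some smooth densities, $L_n$ is indefinite throughout our range of radii.
- When $\theta_n\to\infty$, the negative eigenvalues obey a Weyl law, and the lowest eigenvectors become orthogonal to every fixed function.

Spectral convergence theorems for neighborhood graphs assume nonnegative kernels. This includes those of Burago, Ivanov and Kurylev (2014), Calder and García Trillos (2022), Armstrong and Venkatraman (2023), García Trillos, Li and Venkatraman (2025), and Divol (2026). Bronski and DeVille (2014) and Agbanusi, Bronski and Kielty (2020) study positivity of signed Laplacians on general graphs, without a continuum limit.

The closest calculation is the formal high-density expansion of Euclidean random matrices (Mézard, Parisi and Zee, 1999; Grigera et al., 2011). Our constant $\sigma$ can be read off from the first-order self-energy, equation (15) of the latter paper. That expansion concerns an averaged resolvent at uniform density. To decide positivity we must control every vector on a single sample, in a regime where the correction is as large as the leading term.

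## 1 Approximating the Spectrum when K has Higher Order

We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(dx)$, and $\|\cdot\|_P$ for the norm of $L^2(P)$. Sobolev norms are $\|f\|_{H^j}^2=\sum_{\xi\in2\pi\mathbb Z^d}(1+|\xi|^2)^j|\hat f(\xi)|^2$. Constants $c,C$ depend only on $d,s,K,p$ unless indicated. For $f\in H^s$, define

$$Q(f)=\mu\Big(\|(-\Delta)^{s/2}(pf)\|_2^2-\int f^2\,p\,(-\Delta)^sp\Big).$$

**Lemma 1.** *For all $n$, $r<1/2$ and $f\in H^s$, we have $|\mathbb E\,E_n(f)|\le C\|f\|_{H^s}^2$. Moreover $\mathbb E\,E_n(f)\to Q(f)$ whenever $n\to\infty$ and $r\to0$.*

The spectrum is governed by a different form. For $\theta\ge0$, let

$$H_\theta(f)=Q(f)-\theta\sigma\int|\nabla f|^2\,dP,\qquad \sigma=\frac1{d(2\pi)^d}\int_{\mathbb R^d}\frac{|\nabla\widehat K|^2}{1-\widehat K}\,d\xi\in(0,\infty). \tag{2}$$

Let $\lambda_1(\theta)\le\lambda_2(\theta)\le\cdots$ be the eigenvalues of $H_\theta$ on $L^2(P)$, and order the eigenvalues $\lambda_k(L_n)$ in the same way.

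Put $\rho=\min\{nr^d,1/r\}$. For the rest of the paper we assume

$$\rho\,/\,(\log n)^{10s^2(d+3)}\to\infty. \tag{3}$$

This covers $r=n^{-\beta}$ for every $0<\beta<1/d$. We have not optimized the power of the logarithm. Define

$$\eta=\rho^{-1/(5s^2(d+3))},\qquad \epsilon=\eta\log^2n,\qquad\omega=1+\theta_n^{1/(2s-2)},$$

so that (3) says $\epsilon\to0$.

**Theorem 1.** *Let $K$ have order $2s\ge4$ and assume (3). For large $n$, with probability at least $1-1/n$,*

$$|\lambda_k(L_n)-\lambda_k(\theta_n)|\le C\epsilon\,\big(k^{2s/d}+\omega^{2s}\big)\qquad\text{for all }k\le(\eta^2/r)^d .$$

When $p\equiv1$, the numbers $\lambda_k(\theta)$ are $\mu|\xi|^{2s}-\theta\sigma|\xi|^2$ for $\xi\in2\pi\mathbb Z^d$. For $s=2$, this is the spectrum of the linear part of the Kuramoto–Sivashinsky equation.

Theorem 1 rests on a block diagonalization of $L_n$. Put $\Lambda=\eta/r$, let $\Pi$ be the Fourier projection onto $|\xi|\le\Lambda$, and let $\mathcal P$ be the space of real trigonometric polynomials with these frequencies. Identifying functions with their values at the design points, set

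$$V=\{g/p:g\in\mathcal P\},\qquad W=\{w\in\mathbb R^n:\langle w,g\rangle_n=0\text{ for all }g\in\mathcal P\}.$$

**Lemma 2.** *Under the conditions of Theorem 1, for large $n$ and with probability at least $1-1/n$, there is an injective linear map $J:V\to\mathbb R^n$ with $\mathbb R^n=JV\oplus W$ such that, for all $f\in V$ and $w\in W$,*

$$\langle Jf,L_nw\rangle_n=0,\qquad E_n(w)\ge c\Lambda^{2s}\|w\|_n^2, \tag{4}$$

$$\|Jf-f\|_n+\big|\|f\|_n-\|f\|_P\big|\le C\epsilon\|f\|_P, \tag{5}$$

$$|E_n(Jf)-H_{\theta_n}(f)|\le C\epsilon\big(\|f\|_{H^s}^2+\theta_n\|f\|_{H^1}^2\big). \tag{6}$$

The vector $Jf-f$ plays the role of the corrector in homogenization. It is negligible in norm, yet it accounts for the whole negative term in (2). The factor $1/p$ in the definition of $V$ makes the leading deterministic coupling between $V$ and $W$ vanish exactly.

## 2 Determining the Sign of the Roughness Functional

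### 2.1 The threshold for positivity

Define

$$\theta_*=\inf\Big\{\frac{Q(f)}{\sigma\int|\nabla f|^2dP}:f\in H^s\text{ nonconstant}\Big\}.$$

**Theorem 2.** *Let $K$ have order $2s\ge4$ and assume (3).*

1. *If $\theta_n\to\theta<\infty$, then $\lambda_k(L_n)\to\lambda_k(\theta)$ in probability for each $k$.*
2. *If $\limsup\theta_n<\theta_*$, then with probability tending to one $E_n(u)>0$ for every nonconstant $u\in\mathbb R^n$.*
3. *If $\liminf\theta_n>\theta_*$, then with probability tending to one $L_n$ has a negative eigenvalue.*

For the uniform density, $\theta_*=\mu(2\pi)^{2s-2}/\sigma$. The transition is therefore sharp, and occurs at

$$r_*=\Big(\frac{\sigma}{\mu(2\pi)^{2s-2}\,n}\Big)^{1/(2(s-1)+d)}.$$

For other densities, enlarging the radius need not help.

**Lemma 3.** *Let $s\ge2$ and $0<\delta\le1/2$. If $p(x)=1+\delta\cos(2\pi kx^{(1)})$, where $x^{(1)}$ is the first coordinate and the integer $k$ is large enough, then $\theta_*<0$.*

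For these densities, part 3 of Theorem 2 applies to every sequence of radii satisfying (3). The conclusions about sign also hold for odd powers of $L_n$, such as the third-order functional of Green's Section 6.2 when it is built on the torus from a kernel satisfying our assumptions.

### 2.2 The spectrum below the threshold

**Theorem 3.** *Let $K$ have order $2s\ge4$, assume (3), and suppose $\theta_n\to\infty$. With $v_d$ the volume of the unit ball, put*

$$\kappa_n^*=\frac{v_d}{(2\pi)^d}\int_{\mathbb T^d}\Big(\frac{\sigma\theta_n}{\mu\,p(x)}\Big)^{d/(2s-2)}dx .$$

*The following limits hold in probability.*

1. *The number of negative eigenvalues of $L_n$, divided by $\kappa_n^*$, tends to $1$.*
2. *With $p_{\min}=\min p$,*
$$\frac{\lambda_1(L_n)}{\theta_n^{s/(s-1)}}\to-\frac{(s-1)\sigma}{s}\Big(\frac{\sigma}{s\mu\,p_{\min}}\Big)^{1/(s-1)}.$$
3. *Fix $f\in L^2$ and integers $1\le\kappa_n\le n$, and let $f_n$ be the projection of $f$ onto the first $\kappa_n$ eigenvectors of $L_n$. If $\limsup\kappa_n/\kappa_n^*<1$, then $\|f_n\|_n\to0$. If $\liminf\kappa_n/\kappa_n^*>1$, then $\|f-f_n\|_n\to0$.*

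Spectral estimators and tests rely on the first few eigenvectors capturing a smooth signal. Part 3 shows that here the signal is concentrated in the interior of the spectrum, at indices $(1+o(1))\kappa_n^*$, however smooth it is.

## 3 Proofs

We abbreviate $N=nr^d$, $\ell=\log n$, $h=\eta^{5s^2}$ and $\theta=\theta_n$. The definition of $\eta$ gives

$$r\le h\le\eta^{4s+1},\qquad N^{-1/2}\le N^{-1/(2s-2)}\le\eta^{10s},\qquad r\omega\le2\eta^{10s}. \tag{7}$$

Let $P_n$ be the empirical measure and $\nu=P_n-P$. Let $\mathsf a$ be the operator $g\mapsto g-K_r*g$, whose Fourier multiplier is $a(r\xi)$. For a function $\Phi$ on $\mathbb R^d$, $\Phi_r$ denotes the periodization of $r^{-d}\Phi(\cdot/r)$. Finally, for $R>0$ put

$$\|F\|_{(R)}^2=\sum_\xi(1+R^2|\xi|^2)^{d+1}|\hat F(\xi)|^2 .$$

### 3.1 Proof of Lemma 1

We have the identity

$$\int K_r(x-y)(f(x)-f(y))\,dP(y)=\mathsf a(pf)(x)-f(x)\,\mathsf ap(x). \tag{8}$$

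Hence $\mathbb E\,E_n(f)=\frac{n-1}{n}r^{-2s}\mathcal E(f)$, where

$$\mathcal E(f)=\langle pf,\mathsf a(pf)\rangle-\int f^2p\,\mathsf ap. \tag{9}$$

By (1), $0\le a(\xi)\le C|\xi|^{2s}$ and $|a(\xi)-\mu|\xi|^{2s}|\le C|\xi|^{2s+2}$ for all $\xi$. In particular, $\mathsf ap=\mu r^{2s}(-\Delta)^sp+O(r^{2s+2})$ uniformly. Both claims follow from Parseval's identity and dominated convergence. $\square$

### 3.2 Proof of Lemma 2

We work on the event that Lemma 4 holds and that Lemma 5 holds for the finitely many kernels used below. Its probability is at least $1-Cn^{-2}$. The rest of the argument is deterministic.

**Step 1: Estimates on $V$.** For $f\in V$, write

$$|f|_j=r^j\|f\|_{H^j},\qquad F_\alpha=\frac{r^{|\alpha|}\partial^\alpha f}{\alpha!},\qquad t^2=|f|_s^2+N^{-1}|f|_1^2=r^{2s}\big(\|f\|_{H^s}^2+\theta\|f\|_{H^1}^2\big).$$

Multiplication by $p$ or $1/p$ is bounded on each $H^j$, and $pf\in\mathcal P$. Therefore

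$$|f|_j\le C_j\eta^{j-i}|f|_i\quad(i\le j),\qquad\|F_\alpha\|_{(r)}\le C_\alpha|f|_{|\alpha|}. \tag{10}$$

Hölder's inequality gives $|f|_2\le|f|_1^{(s-2)/(s-1)}|f|_s^{1/(s-1)}$, so $N^{-1/2}|f|_2\le N^{-1/(2s-2)}t$. Also $|f|_1\le\min\{N^{1/2},r^{1-s}\}\,t\le\rho^st$. Fix $M=3s+1+5s^3(d+3)$, so that $\eta^{M-s}=\eta^{2s+1}\rho^{-s}$. Then (7) and (10) give

$$N^{-1/2}|f|_2+|f|_M\le C\eta^{2s+1}t,\qquad|f|_1|f|_M\le C\eta t^2. \tag{11}$$

Let $f_j^*(x)=r^j\sup_{B(x,r)}|\nabla^jf|$. By Lemma 4(b) and (10), its norm in $L^2(P+P_n)$ is at most $C|f|_j$ for $j\le M$. For $z=(x-y)/r$ with $|z|\le1$, Taylor's theorem at $y$ and at $x$ gives

$$f(x)-f(y)=\sum_{1\le|\alpha|<M}z^\alpha F_\alpha(y)+O(f_M^*(x))=-\sum_{1\le|\alpha|<M}(-z)^\alpha F_\alpha(x)+O(f_M^*(x)). \tag{12}$$

We claim that, for $\Psi$ as in Lemma 5 and $1\le|\alpha|,|\beta|<M$,

$$\iint\Psi_r(x-y)F_\alpha(x)F_\beta(y)\,d\nu(x)\,d\nu(y)=\frac{\Psi(0)}N\int F_\alpha F_\beta\,dP+O(\epsilon t^2). \tag{13}$$

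To see this, put $R=r/\eta^2$ and split $F_\alpha=F'_\alpha+F''_\alpha$ into the frequencies $|\xi|\le1/R$ and $|\xi|>1/R$. On the second set, $1\le\eta^{-2s}(r|\xi|)^s$. Thus (7) and (10) give

$$\|F'_\alpha\|_{(r)}\le\|F'_\alpha\|_{(R)}\le C|f|_1\le CN^{1/2}t,\qquad\|F''_\alpha\|_{(r)}\le C\eta^{-2s}|f|_s\le C\eta N^{1/2}t .$$

Apply Lemma 5(c) at scale $R$ to the pair $(F'_\alpha,F'_\beta)$, and at scale $r$ to the other three pairs. The errors total at most $C\ell^2(\eta^d+\eta)t^2$, which proves (13).

**Step 2: Construction of $J$.** Let $T$ and $\iota$ be the maps of Lemma 4. For $w\in W$ and $g\in\mathcal P$, we have $\langle g,\iota w\rangle=\langle g-g\circ T,\iota w\rangle$. Therefore

$$\|\Pi\iota w\|_2\le Ch\|w\|_n. \tag{14}$$

By (1) and the Riemann–Lebesgue lemma, $a(\xi)\ge c\eta^{2s}$ for $|\xi|>\eta$. Together with Lemma 4(a), (14) and (7), this gives

$$\langle w,Aw\rangle_n\ge\langle\iota w,\mathsf a\iota w\rangle-Ch\|w\|_n^2\ge c\eta^{2s}\|w\|_n^2\qquad(w\in W).$$

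So for each $b\in\mathbb R^n$ there is a unique $\Gamma b\in W$ with $\langle A\Gamma b,w\rangle_n=\langle b,w\rangle_n$ for all $w\in W$. The map $\Gamma$ is symmetric, vanishes on $\mathcal P$, and has norm at most $C\eta^{-2s}$. Define $Jf=f-\Gamma Af$. Then (4) holds, and

$$\langle Jf,AJf\rangle_n=\langle f,Af\rangle_n-\langle Af,\Gamma Af\rangle_n. \tag{15}$$

By Lemma 4(c), sampling is injective on both $V$ and $\mathcal P$. If $f\in V\cap W$, then $\langle f,pf\rangle_n=0$, and so $f=0$. Counting dimensions gives $\mathbb R^n=V\oplus W$. Since $Jf-f\in W$, the map $J$ is injective and $\mathbb R^n=JV\oplus W$.

**Step 3: The first term of (15).** Substitute $P_n=P+\nu$ in $\frac12\iint K_r(x-y)(f(x)-f(y))^2dP_n\,dP_n$. This gives

$$\langle f,Af\rangle_n=\mathcal E(f)+I_1+\tfrac12I_2,$$

where $I_1$ is linear and $I_2$ is quadratic in $\nu$. By (9) and the estimates following it, $|\mathcal E(f)-r^{2s}Q(f)|\le C\eta^2t^2$.

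The linear term is $I_1=\int K(z)\varphi(z)\,dz$, where

$$\varphi(z)=\int\big(f(x+rz)-f(x)\big)^2p(x+rz)\,d\nu(x).$$

We have $\varphi(0)=0$, and by (1) the moments of $K$ of orders $1,\ldots,2s-1$ vanish. Hence $|I_1|\le C\sup_{|z|\le1}|\nabla^{2s}\varphi(z)|$.

Consider a term of the Leibniz expansion with $i\le j$ derivatives on the two differences and $2s-i-j$ derivatives on $p$. By Lemma 5(a) and (10), it is at most

$$C\ell N^{-1/2}r^{2s-i-j}|f|_{i\vee1}|f|_{j\vee1}\le C\ell N^{-1/2}|f|_{i\vee1}|f|_{2s-i}\le C\ell\eta^{s-1}N^{-1/2}|f|_1|f|_s .$$

Since $s\ge2$, we obtain $|I_1|\le C\epsilon t^2$.

For the quadratic term $I_2=\iint K_r(x-y)(f(x)-f(y))^2d\nu\,d\nu$, multiply the two expansions in (12). The remainder is $O(f_M^*(f_1^*+f_M^*))$. Its integral against $|K_r|\,d|\nu|\,d|\nu|$ is at most $C|f|_1|f|_M\le C\eta t^2$. Every other term has the form (13) with $\Psi(z)=\pm z^{\alpha+\beta}K(z)$, which vanishes at the origin. We conclude that

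$$\langle f,Af\rangle_n=r^{2s}Q(f)+O(\epsilon t^2). \tag{16}$$

**Step 4: The leading part of $Af$.** Write $F_j=r\partial_jf$. By (8) and the first expansion in (12), at the design points we have

$$Af=\mathsf a(pf)+b+e,\qquad b=\sum_{j=1}^d(z_jK)_r*(F_j\nu).$$

Here $e$ collects $-f\,\mathsf ap$, the terms with $2\le|\alpha|<M$, and the Taylor remainder. Put $\bar b=\|b\|_2+h^{-1}\|b\circ T-b\|_2$, so that $\|b\|_n\le C\bar b$. Lemma 5(b) and (11) give

$$\bar b\le C\ell N^{-1/2}|f|_1\le C\ell t,\qquad\|e\|_n\le C\big(r^s|f|_s+\ell N^{-1/2}|f|_2+|f|_M\big)\le C\ell\eta^{2s+1}t .$$

Since $\mathsf a(pf)\in\mathcal P$, it is annihilated by $\Gamma$. Using (7) and $t\le C\|f\|_P$, we get

$$\|Jf-f\|_n\le C\ell\eta^{-2s}\big(N^{-1/2}|f|_1+\eta^{2s+1}t\big)\le C\epsilon\|f\|_P .$$

With Lemma 4(c), this proves (5). The same bounds show that

$$\langle Af,\Gamma Af\rangle_n=\langle b,\Gamma b\rangle_n+O(\epsilon t^2). \tag{17}$$

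**Step 5: The second term of (15).** Let $w=\Gamma b$, so that $\|w\|_n\le C\eta^{-2s}\bar b$. The vector $Aw-b$ is orthogonal to $W$. Hence $Aw=b+g$ at the design points, for some $g\in\mathcal P$. By Lemma 4, $A$ has bounded norm and $\|g\|_2\le C\|g\|_n\le C\eta^{-2s}\bar b$. Composing with $T$ and using Lemma 4 again,

$$\|\mathsf a\iota w-b-g\|_2\le Ch\eta^{-2s}\bar b .$$

The operator $\mathsf a^{-1}(I-\Pi)$ annihilates $g$ and has norm at most $C\eta^{-2s}$. Applying it, and then using (14) and (7), gives

$$\|\iota w-\mathsf a^{-1}(I-\Pi)b\|_2\le Ch\eta^{-4s}\bar b\le C\eta\bar b.$$

Since $\langle b,\Gamma b\rangle_n=\langle b\circ T,\iota w\rangle$ and $\widehat{z_jK}=i\partial_j\widehat K$, it follows that

$$\langle b,\Gamma b\rangle_n=\sum_{j,k=1}^d\ \sum_{|\xi|>\Lambda}m_{jk}(r\xi)\,\overline{\widehat{F_j\nu}(\xi)}\,\widehat{F_k\nu}(\xi)+O(\epsilon t^2),\qquad m_{jk}=\frac{\partial_j\widehat K\,\partial_k\widehat K}{a}. \tag{18}$$

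We next examine $m_{jk}$. The function $a$ is entire and radial, so $a(\xi)=a_0(|\xi|^2)$, where $a_0$ is entire with a zero of order $s$ at the origin. Thus

$$m_{jk}(\xi)=4\xi_j\xi_k\,\big(a_0'^2/a_0\big)(|\xi|^2).$$

Because $s\ge2$, this function is smooth, and it is $O(|\xi|^2)$ near the origin.

Outside the unit ball, $a$ is bounded below. Each derivative of $m_{jk}$ is there a sum of products of at least two derivatives of $\widehat K$, divided by powers of $a$. All derivatives of $\widehat K$ lie in $L^2\cap L^\infty$, so $m_{jk}$ and all its derivatives are integrable. Its inverse Fourier transform $\Psi_{jk}$ is therefore continuous and decays faster than every power. By radial symmetry, $\Psi_{jk}(0)=\sigma\mathbf 1\{j=k\}$.

Lemma 5(a) and duality give $\|\Pi(F_j\nu)\|_2\le C\ell t$. So including the frequencies $|\xi|\le\Lambda$ in (18) changes the sum by $O(\ell^2\eta^2t^2)$. The full series converges absolutely, by Parseval's identity for $(z_jK)_r$, and equals

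$$\sum_{j,k}\iint(\Psi_{jk})_r(x-y)F_j(x)F_k(y)\,d\nu(x)\,d\nu(y).$$

By (13), we arrive at

$$\langle b,\Gamma b\rangle_n=\frac{\sigma r^2}N\int|\nabla f|^2dP+O(\epsilon t^2).$$

Since $r^2/N=r^{2s}\theta$, combining this with (15), (16) and (17) proves (6). $\square$

### 3.3 Proof of Theorem 1

Young's inequality gives $\theta\|v\|_{H^1}^2\le\delta\|v\|_{H^s}^2+C_\delta\omega^{2s}\|v\|_2^2$ for every $\delta>0$. Also $Q(v)\ge c\|v\|_{H^s}^2-C\|v\|_2^2$. Hence, for $\tau=C_1\omega^{2s}$ with $C_1$ a large constant,

$$B(v):=H_\theta(v)+\tau\|v\|_P^2\asymp\|v\|_{H^s}^2+\theta\|v\|_{H^1}^2+\omega^{2s}\|v\|_2^2,\qquad\lambda_k(\theta)+\tau\asymp k^{2s/d}+\omega^{2s}. \tag{19}$$

Put $B_n(u)=E_n(u)+\tau\|u\|_n^2$. We compare both $B_n$ and $B$ with the restriction of $B$ to $V$.

**The graph form.** Write $u=Jf+w$ as in Lemma 2. By (4) and (7), $\tau\|w\|_n^2\le\eta^2E_n(w)$ for large $n$. Then (4)–(6) and (19) give

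$$B_n(u)=(1+O(\epsilon))\big(B(f)+E_n(w)\big),\qquad\big|\|u\|_n-\|f\|_P\big|\le C\epsilon\|f\|_P+C\Lambda^{-s}B_n(u)^{1/2}. \tag{20}$$

**The continuum form.** Write $v\in H^s$ as $f+v'$, with $f=p^{-1}\Pi(pv)\in V$. The form $D(v)=\mu\|(-\Delta)^{s/2}(pv)\|_2^2$ satisfies $D(v)=D(f)+D(v')$.

The bilinear form of $B-D$ is bounded with respect to the norm $[v]=(\theta\|v\|_{H^1}^2+\tau\|v\|_2^2)^{1/2}$. We have $[f]^2\le CB(f)$ and $[v']^2\le C(\omega/\Lambda)^{2s-2}D(v')\le\eta^2D(v')$. Therefore

$$B(v)=(1+O(\eta))\big(B(f)+D(v')\big),\qquad\|v'\|_P\le C\Lambda^{-s}B(v)^{1/2}. \tag{21}$$

**Comparison of eigenvalues.** Let $k\le(\eta^2/r)^d$. By (19) and (7), $\lambda_k(\theta)+\tau\le C(\eta\Lambda)^{2s}$. For $v$ in the span of the first $k$ eigenfunctions of $B$, (5), (20) and (21) give

$$B_n(Jf)\le(1+C\epsilon)B(v),\qquad\|Jf\|_n\ge(1-C\epsilon)\|v\|_P.$$

The min-max principle yields $\lambda_k(L_n)+\tau\le(1+C\epsilon)(\lambda_k(\theta)+\tau)$.

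In particular, $\lambda_k(L_n)+\tau\le C(\eta\Lambda)^{2s}$. So for $u=Jf+w$ in the span of the first $k$ eigenvectors of $L_n$, (20) gives $B(f)\le(1+C\epsilon)B_n(u)$ and $\|f\|_P\ge(1-C\epsilon)\|u\|_n$. Hence $\lambda_k(\theta)+\tau\le(1+C\epsilon)(\lambda_k(L_n)+\tau)$. The two inequalities and (19) prove the theorem. $\square$

### 3.4 Proof of Theorem 3

Use the notation $\hbar,q,\mathcal V$ of Lemma 6. By (7), the range of Theorem 1 eventually contains all $k\le D\hbar^{-d}$, for any fixed $D$. On that range, $\hbar^{2s}|\lambda_k(L_n)-\lambda_k(\theta)|\to0$ uniformly. Since $\mathcal V$ is continuous, Lemma 6 gives

$$\hbar^d\,\#\{k:\hbar^{2s}\lambda_k(L_n)<E\}\to\mathcal V(E)\quad(E\in\mathbb R),\qquad\hbar^{2s}\lambda_1(L_n)\to\min q. \tag{22}$$

We have $\hbar^{-d}\mathcal V(0)=\kappa_n^*$. The minimum of $q$ is attained where $p=p_{\min}$ and $|\xi|^{2s-2}=\sigma/(s\mu p_{\min})$. This proves parts 1 and 2.

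For part 3, density in $L^2$ and the law of large numbers allow us to assume that $pf$ is a trigonometric polynomial. Then $f\in V$ for large $n$.

Fix $\delta>0$, and let $y$ be the projection of $Jf$ onto the eigenvectors with $|\lambda|\ge\delta\tau$. Let $u$ solve $L_nu=y$ in their span, so that $B_n(u)\le C_\delta\tau^{-1}\|y\|_n^2$. Write $u=Jg+w$ with $g\in V$ and $w\in W$. By (4) and the polarized form of (6),

$$\|y\|_n^2=\langle Jf,L_nJg\rangle_n\le|H_\theta(f,g)|+C\epsilon B(f)^{1/2}B(g)^{1/2}.$$

Integration by parts gives $|H_\theta(f,g)|\le C_f(1+\theta)\|g\|_2$. By (19) and (20), $B(f)\le C_f\tau$ and $\tau\|g\|_2^2\le CB(g)\le CB_n(u)$. Hence

$$\|y\|_n\le C_{f,\delta}\Big(\frac{1+\theta}\tau+\epsilon\Big)\to0 .$$

By (5), the same limit holds for the projection of $f$ itself.

If $\limsup\kappa_n/\kappa_n^*<1$, then (22) and the continuity of $\mathcal V$ give a $\delta>0$ such that the first $\kappa_n$ eigenvalues are eventually below $-\delta\tau$. If $\liminf\kappa_n/\kappa_n^*>1$, then for some $\delta>0$ all the remaining eigenvalues are eventually above $\delta\tau$. Part 3 follows in both cases. $\square$

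### 3.5 Proof of Theorem 2

By (19) and the min-max principle, $\lambda_k(\theta)$ is continuous and nonincreasing in $\theta$. Part 1 then follows from Theorem 1.

The bilinear form of $H_\theta$ satisfies $H_\theta(1,f)=0$ for every $f$. If $0\le\theta'<\theta_*$, then $H_{\theta'}$ is positive on nonconstant functions, so $\lambda_2(\theta')>0$. Under the hypothesis of part 2, Theorem 1 therefore gives $\lambda_2(L_n)>0$ with probability tending to one. Since $L_n1=0$, the remaining eigenvalue is $0$ and its eigenvector is constant.

For part 3, it is enough to consider subsequences along which $\theta_n\to\theta'\in(\theta_*,\infty]$. If $\theta'<\infty$, then $\lambda_1(\theta')<0$ and part 1 applies. Otherwise Theorem 3 applies. $\square$

### 3.6 Proof of Lemma 3

Write $x$ for the first coordinate and $y=1/k$, with $k\ge3$. Since $(-\Delta)^sp=(2\pi k)^{2s}(p-1)$,

$$\frac{Q(g/p)}{\mu(2\pi k)^{2s}}=\frac{\|(-\Delta)^{s/2}g\|_2^2}{(2\pi k)^{2s}}-\|g\|_2^2+\int\frac{g^2}p .$$

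Choose

$$g=p\cos(2\pi x)+s\delta y\sin(2\pi kx)\sin(2\pi x)=\cos(2\pi x)+\frac\delta2\sum_\pm(1\mp sy)\cos\big(2\pi(k\pm1)x\big).$$

The first expression and $p\ge1/2$ give $\int g^2/p\le\frac12+\frac12s^2\delta^2y^2$. Using the second expression for the other two terms,

$$\frac{Q(g/p)}{\mu(2\pi k)^{2s}}\le\frac{y^{2s}}2+\frac{\delta^2}8\sum_\pm(1\mp sy)^2\big((1\pm y)^{2s}-1\big)+\frac{s^2\delta^2y^2}2=-\frac{s\delta^2y^2}4+O(y^4).$$

The implied constant depends only on $s$, so the right side is negative for large $k$. $\square$

## 4 Auxiliary Results

The first lemma uses the device of transporting a slightly perturbed density onto $P_n$, as in Calder and García Trillos (2022).

**Lemma 4.** *Assume (3). For large $n$, with probability at least $1-n^{-2}$, there are a measurable map $T:\mathbb T^d\to\{x_1,\ldots,x_n\}$ with $|Tx-x|\le hr$, and a linear map $\iota:\mathbb R^n\to L^2$, with the following properties.*

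*(a) For $u,w\in\mathbb R^n$, we have $\langle u,w\rangle_n=\langle u\circ T,\iota w\rangle$ and $\|\iota w\|_2\asymp\|w\circ T\|_2\asymp\|w\|_n$. Moreover,*
$$\|(Aw)\circ T-\mathsf a\iota w\|_2\le Ch\|w\|_n.$$

*(b) Every ball of radius $2r$ has $P_n$-mass at most $Cr^d$. For smooth $F$,*
$$\int\sup_{B(x,r)}|F|^2\,d(P+P_n)(x)\le C\|F\|_{(r)}^2.$$

*(c) For $F\in\mathcal P\cup V$, we have $\|F\circ T-F\|_2\le Ch\|F\|_2$ and $\|F\|_n=(1+O(h))\|F\|_P$.*

*Proof.* Partition the torus into congruent cubes of diameter between $hr/2$ and $hr$. There are at most $Cn$ of them, and $Nh^{d+2}\ge1/h\gg\ell$. By Chernoff's bound, with the stated probability the $P_n$-mass of every cube is within a factor $1\pm h$ of its $P$-mass.

Divide each cube into cells $U_i$ of equal volume, one for each design point $x_i$ that it contains. On $U_i$, set $T=x_i$ and $\tilde p=1/(n|U_i|)$. Then $|\tilde p-p|\le Ch$, and $T$ pushes $\tilde p\,dx$ forward to $P_n$. Put $\iota w=\tilde p\cdot(w\circ T)$.

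The first two claims in (a) are immediate. For the third, write

$$Aw(Tx)=\int K_r(Tx-Ty)\big(w(Tx)-w(Ty)\big)\tilde p(y)\,dy .$$

Since $K$ is Lipschitz, $|K_r(Tx-Ty)-K_r(x-y)|\le Chr^{-d}\mathbf 1\{|x-y|\le3r\}$. Since $r\le h$, we also have $K_r*\tilde p=\tilde p+O(h)$. Young's convolution inequality completes (a).

The mass bound in (b) follows from the transport. The second claim follows by integrating the rescaled Sobolev inequality

$$\sup_{B(x,r)}|F|^2\le Cr^{-d}\sum_{j\le d+1}r^{2j}\int_{B(x,2r)}|\nabla^jF|^2.$$

For (c), use $|F(Tx)-F(x)|\le hr\sup_{B(x,r)}|\nabla F|$, part (b), and the bound $\|r\nabla F\|_{(r)}\le C\|F\|_2$ on $\mathcal P\cup V$. The last claim follows from $\|F\|_n^2=\int(F\circ T)^2\tilde p$. $\square$

We will use the following consequence of the exponential inequality for degenerate U-statistics (Giné, Latała and Zinn, 2000; Houdré and Reynaud-Bouret, 2003). Let $g$ be bounded and symmetric, with $\int g(x,y)\,dP(y)=0$ for all $x$. For $u\ge1$, with probability at least $1-Ce^{-u}$,

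$$\Big|\sum_{i\ne j}g(x_i,x_j)\Big|\le Cu^2\Big(n\|g\|_{L^2(P\times P)}+\sqrt n\,\sup_x\|g(x,\cdot)\|_P+\|g\|_\infty\Big), \tag{23}$$

where $C$ is universal.

**Lemma 5.** *Assume (3), and let $R\in\{r,r/\eta^2\}$. Let $\Phi$ be Lipschitz and supported in $B(0,1)$. Let $\Psi$ be continuous, with $|\Psi(z)|\le C(1+|z|)^{-2d-2}$. For large $n$, with probability at least $1-n^{-2}$, the following hold for all smooth $F,G$, with constants that may depend on $\Phi$ and $\Psi$.*

*(a) $\big|\int FG\,d\nu\big|\le C\ell N^{-1/2}\|F\|_{(r)}\|G\|_{(r)}$.*

*(b) If $b=\Phi_r*(F\nu)$, and $T$ is any measurable map moving points by at most $hr$, then*
$$\|b\|_2+h^{-1}\|b\circ T-b\|_2\le C\ell N^{-1/2}\|F\|_{(r)}.$$

*(c)*
$$\Big|\iint\Psi_r(x-y)F(x)G(y)\,d\nu(x)\,d\nu(y)-\frac{\Psi(0)}N\int FG\,dP\Big|\le\frac{C\ell^2}N\Big(\frac rR\Big)^{d/2}\|F\|_{(R)}\|G\|_{(R)} .$$

*Proof.* **Reduction to countably many functions.** Let $m=\lceil1/R\rceil$. Choose a real $\psi\in C_c^\infty((-1,1)^d)$ with $\sum_{j\in\mathbb Z^d}\psi(\cdot-j)^2=1$. For $z\in m^{-1}\mathbb Z^d/\mathbb Z^d$ and $k\in\mathbb Z^d$, put

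$$\psi_z(x)=\psi(m(x-z)),\qquad\phi_{zk}(x)=\psi_z(x)e^{i\pi mk\cdot(x-z)},\qquad\langle k\rangle=1+|k|.$$

Expanding $\psi_zF$ in a Fourier series on the cube of side $2/m$ about $z$ gives $F=\sum_{z,k}c_{zk}\phi_{zk}$. Set $c_z(F)=\sum_k\langle k\rangle|c_{zk}|$. The Cauchy–Schwarz inequality and Parseval's identity give

$$R^d\sum_zc_z(F)^2\le CR^d\sum_{z,k}\langle k\rangle^{2d+2}|c_{zk}|^2\le C\|F\|_{(R)}^2. \tag{24}$$

We apply tail bounds to the pair $\phi_{zk},\phi_{z'k'}$ at level $u=C_0(\ell+\log\langle k\rangle+\log\langle k'\rangle)$, treating real and imaginary parts separately. For $C_0$ large, the failure probabilities sum to at most $n^{-2}$ over all $k,k'$ and any polynomially large set of further indices. Note that $u^j\le C\ell^j\langle k\rangle\langle k'\rangle$ for $j=1,2$.

If $|\varphi|\le1$ is supported on a set of volume $CR^d$, then since $nR^d\ge1$, Bernstein's inequality gives

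$$\Big|\int\varphi\,d\nu\Big|\le Cu\sqrt{R^d/n} \tag{25}$$

with probability at least $1-Ce^{-u}$.

**Proof of (a).** Take $R=r$. The product $\phi_{zk}\phi_{z'k'}$ vanishes unless $z$ and $z'$ are equal or adjacent. In that case, (25) bounds its integral by $CuN^{-1/2}r^d$. Sum over the two expansions and use (24).

**Proof of (b).** Take $R=r$, $k'=0$ and $b_{zk}=\Phi_r*(\phi_{zk}\nu)$. For fixed $x,x'$ with $|x-x'|\le2hr$, (25) and the Lipschitz property of $\Phi$ give

$$|b_{zk}(x)|+h^{-1}|b_{zk}(x)-b_{zk}(x')|\le CuN^{-1/2}.$$

The Lipschitz constant of $b_{zk}$ is always at most $Cr^{-d-1}$. A union bound over a grid of polynomial size therefore extends the inequality to all $x,x'$ with $|x-x'|\le hr$. Since $b_{zk}$ is supported within distance $Cr$ of $z$,

$$|b(x)|+h^{-1}|b(Tx)-b(x)|\le C\ell N^{-1/2}\sum_{|z-x|\le Cr}c_z(F).$$

Now square, integrate and use (24).

**Proof of (c).** Let $g(x,y)=\Psi_r(x-y)\phi_{zk}(x)\phi_{z'k'}(y)$ and $\chi=\chi_{zz'}=(1+|z-z'|/R)^{-d-1}$. The function $g$ vanishes unless $|x-z|,|y-z'|\le CR$, and

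$$|g(x,y)|\le C\chi\, r^{-d}(1+|x-y|/r)^{-d-1}.$$

Let $\tilde g$ be $g$ centered in both variables under $P$, so that $\iint g\,d\nu\,d\nu=n^{-2}\sum_{i,j}\tilde g(x_i,x_j)$. Apply (23) to the symmetrization of $\tilde g$. The terms with $i\ne j$ contribute at most

$$Cu^2\chi\,n^{-2}\big(n(R/r)^{d/2}+n^{1/2}r^{-d/2}+r^{-d}\big)\le Cu^2\chi\,n^{-1}(R/r)^{d/2}.$$

The integral of $|g|$ in either variable is $O(\chi)$. So the terms with $i=j$ contribute

$$n^{-1}\Psi_r(0)\int\phi_{zk}\phi_{z'k'}\,dP_n+O(\chi/n).$$

Here $\Psi_r(0)=r^{-d}\Psi(0)+O(1)$, and the integrand vanishes unless $\chi\ge c$. By (25), replacing $P_n$ with $P$ costs at most $Cu\chi n^{-1}(R/r)^{d/2}$. Since $n^{-1}(R/r)^{d/2}=N^{-1}(r/R)^{d/2}R^d$, we have shown that

$$\Big|\iint g\,d\nu\,d\nu-\frac{\Psi(0)}N\int\phi_{zk}\phi_{z'k'}\,dP\Big|\le\frac{C\ell^2}N\Big(\frac rR\Big)^{d/2}R^d\chi_{zz'}\langle k\rangle\langle k'\rangle .$$

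Sum over the expansions of $F$ and $G$. Because $\sum_{z'}\chi_{zz'}\le C$, Schur's test and (24) give (c). $\square$

The last lemma is an instance of the classical semiclassical Weyl law. We include a proof for completeness.

**Lemma 6.** *Put $\hbar=\theta^{-1/(2s-2)}$, and for $(x,\xi)\in\mathbb T^d\times\mathbb R^d$ let*

$$q(x,\xi)=\mu p(x)|\xi|^{2s}-\sigma|\xi|^2,\qquad\mathcal V(E)=(2\pi)^{-d}\operatorname{vol}\{q<E\}.$$

*Then $\mathcal V$ is continuous. As $\theta\to\infty$, we have $\hbar^d\,\#\{k:\hbar^{2s}\lambda_k(\theta)<E\}\to\mathcal V(E)$ for every $E$, and $\hbar^{2s}\lambda_1(\theta)\to\min q$.*

*Proof.* The level sets of $q$ are null, so $\mathcal V$ is continuous. Under the unitary map $f\mapsto v=p^{1/2}f$, the form $\hbar^{2s}H_\theta$ corresponds to the following operator on $L^2(dx)$:

$$\mathcal Hv=\mu\hbar^{2s}\big(p^{1/2}(-\Delta)^s(p^{1/2}v)-v(-\Delta)^sp\big)+\sigma\hbar^2p^{-1/2}\operatorname{div}\big(p\nabla(p^{-1/2}v)\big).$$

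Let $e_\xi(x)=e^{i\xi\cdot x}$, and fix $\zeta\notin\mathbb R$ and $D>0$. The Leibniz rule gives

$$(\mathcal H-\zeta)\frac{e_\xi}{q(\cdot,\hbar\xi)-\zeta}=e_\xi+O(\hbar)$$

in $L^2$, uniformly for $|\hbar\xi|\le D$. The functions $(\cdot-\zeta)^{-1}$ span a dense subspace of $C_0(\mathbb R)$. Hence, for $\varphi\in C_c(\mathbb R)$ and with the same uniformity,

$$\langle e_\xi,\varphi(\mathcal H)e_\xi\rangle=\int\varphi(q(x,\hbar\xi))\,dx+o(1).$$

By (19), there are $O(\hbar^{-d})$ eigenvalues in the support of $\varphi$, and their normalized eigenfunctions have $H^s$ norm $O(\hbar^{-s})$. So the frequencies $|\hbar\xi|>D$ contribute $O(D^{-2s}\hbar^{-d})$ to the trace of $\varphi(\mathcal H)$. Taking Riemann sums and then letting $D\to\infty$ gives

$$\hbar^d\operatorname{tr}\varphi(\mathcal H)\to(2\pi)^{-d}\iint\varphi(q)\,dx\,d\xi.$$

The spectrum of $\mathcal H$ is bounded below uniformly in $\hbar$ by (19), so the counting limit follows. That limit also gives $\limsup\hbar^{2s}\lambda_1(\theta)\le\min q$.

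For the lower bound, let $v$ be a normalized ground state of $\mathcal H$. By (19) and interpolation, $\|v\|_{H^j}\le C\hbar^{-j}$ for $j\le s$. Writing $\nabla^s$ for the full tensor of derivatives, the Leibniz rule gives

$$\hbar^{2s}\lambda_1(\theta)=\mu\hbar^{2s}\int p\,|\nabla^sv|^2-\sigma\hbar^2\int|\nabla v|^2+O(\hbar).$$

Bounding $p$ below by $p_{\min}$ and using Parseval's identity, the right side is at least $\min q-C\hbar$. $\square$
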